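# Sorted Variances Are Least Favourable, up to a Constant, in Heteroscedastic Regression over Besov Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the model $y_i=f(t_i)+\sigma_iz_i$ with equally spaced design and independent Gaussian noise, where $f$ lies in a Besov ball $B^s_{p,q}$ with $s>1/p$ and the $\sigma_i$ are arbitrary positive numbers. We show that, up to a constant factor, the minimax $L_2$ risk is largest when the variances are sorted. An estimate built from local medians achieves this bound in every arrangement. It uses the ball but no information about the variances. For $q=p$ the risk has a closed form, in which the noise level is a trimmed power mean of the $\sigma_i$ of order $4s/(2s+1-2/p)$. If $q=p$ and only the power mean of order $r$ is bounded, wavelet shrinkage with known variances attains the best rate up to logarithms when $r\ge2$. When $r<2$, shrinkage in any fixed orthogonal basis loses a power of $n$, and we determine that power.

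**Key Words and Phrases:** Decreasing Rearrangement; Heteroscedasticity; Local Medians; Minimax Risk; Wavelet Shrinkage.

## 1 Introduction

Let $n=2^J\ge2$ and

$$y_i=f(t_i)+\sigma_iz_i,\qquad t_i=(i-1)/n,\qquad i=1,\dots,n, \tag{1}$$

where the $z_i$ are independent $N(0,1)$ and $\sigma=(\sigma_1,\dots,\sigma_n)$ has positive entries. Gao (1997) extended the WaveShrink method of Donoho and Johnstone (1994) to this model, estimating the $\sigma_i$ by a running MAD. That paper bounds the risk in terms of the smallest and the largest $\sigma_i$, while its simulations measure the noise by their average. These three numbers can be far apart, and none of them depends on where the noisy observations lie.

We therefore ask: *given the numbers $\sigma_1,\dots,\sigma_n$, which arrangement along the axis is the worst, how large is the risk in that arrangement, and must the variances be estimated to achieve it?* We answer this up to constants free of $n$ and $\sigma$, for Besov balls with $1\le p,q\le\infty$ and $s>1/p$.

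Efromovich and Pinsker (1996) found sharp constants over Sobolev ellipsoids for a fixed variance function. Over Besov balls, Chesneau (2007) studied how assumptions on a known variance function affect the rate. Antoniadis et al. (2014) found an elbow in the rate for a known design density with finitely many zeros, which act like poles of $\sigma$. DeVore et al. (2025) determined the joint dependence on $n$ and a known constant $\sigma$. In a sparse sequence model with known variances, Cavalier and Reiß (2013) observed that the worst signals occupy the noisiest coordinates.

For arbitrary unknown variances, Baraud and Maillard (2025) bound the $\ell_1$ risk in regression by average moments, and Xia (2019) and Compton and Valiant (2024) treat a constant $f$. We know of no earlier result that gives the order of the Besov minimax risk for every collection of unknown variances.

Section 2 describes the median procedure, proves that sorted variances are least favourable, and treats unknown smoothness. Section 3 identifies the noise level and measures what WaveShrink loses. Section 4 is a short discussion, and the proofs are in Section 5.

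## 2 Estimates with Unknown Variances

### 2.1 Besov Balls and Ideal Risk

Fix $1\le p,q\le\infty$, an integer $N$, and $1/p<s<N$. Put $a=s+1/2-1/p$.

Let $\mathcal D_j$ be the set of half-open dyadic intervals of length $2^{-j}$ in $[0,1)$. We index arrays either by $I\in\mathcal D_j$ or by $(j,k)$ with $1\le k\le2^j$. The Besov body is

$$\Theta(C)=\Big\{\theta:\ \big\|(2^{ja}\|\theta_j\|_p)_{j\ge0}\big\|_q\le C\Big\}.$$

Fix a compactly supported orthonormal wavelet basis of $L_2(\mathbb R)$ with $\varphi,\psi\in C^N$. The Besov ball $B(C)$ consists of the restrictions to $[0,1]$ of

$$\sum_kc_k\varphi(\cdot-k)+\sum_{j\ge0}\sum_kb_{jk}\psi_{jk},\qquad \|(c_k)\|_p+\big\|(2^{ja}\|b_j\|_p)_{j\ge0}\big\|_q\le C .$$

With $\|\cdot\|$ the norm of $L_2[0,1]$, set

$$R(\hat f;\sigma)=\sup_{f\in B(C)}E\|\hat f-f\|^2,\qquad R^*(\sigma)=\inf_{\hat f}R(\hat f;\sigma).$$

Thus $R^*(\sigma)$ is the minimax risk when $\sigma$ is known. The *discrete loss* is $n^{-1}\sum_i(\hat f(t_i)-f(t_i))^2$.

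The constants $K,c>0$, and those in $\asymp$, may change from line to line. They depend only on $s,p,q,N$, the wavelet, and the exponent $r$ of Section 3.

For an array $x$ with entries in $[0,\infty]$, define the ideal risk

$$\Gamma(x)^2=\sup_{\theta\in\Theta(C)}\sum_I\min(\theta_I^2,x_I^2).$$

The functional $\Gamma$ is finite, increasing, subadditive, and invariant under permutations within a level. Multiplying $C$ or $x$ by $A\ge1$ multiplies $\Gamma$ by at most $A$.

For $0<t\le1$, let $\sigma^*(t)$ be the $\lceil nt\rceil$-th largest of the $\sigma_i$. Define

$$\tau_{jk}=\begin{cases}\sigma^*(k2^{-j})/\sqrt n,&j\le J,\\ \infty,&j>J,\end{cases}\qquad\qquad \Phi(\sigma)=\Gamma(\tau)^2. \tag{2}$$

### 2.2 A Multiscale Median Procedure

The estimate $\tilde f$ is defined in two steps.

[1] For a candidate $g\in B(C)$ and $I\in\mathcal D_j$ with $j\le J$, compute
$$X_I(g)=|I|^{1/2}\,\big|\operatorname{med}\{y_i-g(t_i):t_i\in I\}\big| .$$
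For $j>J$ put $X_I(g)=\infty$.

[2] Let $\tilde f$ minimize $\Gamma(X(g))$ over $g\in B(C)$.

The criterion is continuous in $(g,y)$, and $B(C)$ is compact in the uniform norm, so a measurable minimizer exists. The procedure has no threshold, span or variance estimate.

*Remark:* Fitting under multiscale control of the residuals goes back to Nemirovski (1985); see also Davies and Kovac (2001) and Grasmair et al. (2018). The link between ideal risk and optimal recovery is from Donoho et al. (1995). Brown et al. (2008) combined local medians with wavelets. Here the ideal risk itself serves as the fitting criterion.

### 2.3 Global Risk

Say that $\sigma$ has *at most $M$ peaks* if each set $\{i:\sigma_i\ge x\}$ is a union of at most $M$ runs of consecutive indices.

**Theorem 1** *In model (1), for every $n$, $C$ and $\sigma$:*

*(i) $R(\tilde f;\sigma)\le K\Phi(\sigma)$, and the same bound holds for the discrete loss.*

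*(ii) If $\sigma$ has at most $M$ peaks, then $R^*(\sigma)\ge cM^{-2a}\Phi(\sigma)$.*

The sorted vector $\sigma^\downarrow$ has one peak, and $\Phi$ ignores the order. This gives the answer to our question.

**Corollary 1** *As $\sigma^\pi$ runs over the permutations of $\sigma$,*

$$R^*(\sigma^\downarrow)\ \asymp\ \max_\pi R^*(\sigma^\pi)\ \asymp\ \inf_{\hat f}\max_\pi R(\hat f;\sigma^\pi)\ \asymp\ \max_\pi R(\tilde f;\sigma^\pi)\ \asymp\ \Phi(\sigma).$$

*Remark 1:* For each $\sigma$ with a bounded number of peaks, $\tilde f$ is within a constant of the best estimate that knows $\sigma$. This holds however large $\max\sigma_i/\min\sigma_i$ is.

*Remark 2:* The order does matter. Let half of the $\sigma_i$ equal 1 and let the others tend to infinity. If the two kinds alternate, we can discard the noisy half and keep the usual rate. If they are sorted, no estimate is consistent.

### 2.4 Unknown Smoothness

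Let $e_I(g)$ be the error of best uniform approximation of $g$ on $I$ by polynomials of degree less than $N$. Let $\nu$ be the least integer with $2^\nu\ge4N^2$. Define

$$\vartheta_I(g)=|I|^{1/2}e_{\hat I}(g),$$

where $\hat I\supset I$ is the dyadic interval of length $2^{\nu+1}|I|$. If $|I|>2^{-\nu-1}$, put $\vartheta_I(g)=|I|^{1/2}\|g\|_\infty$ instead.

Write $n_I=n|I|$, and call $I$ *long* if $n_I\ge128\log n$. The next procedure uses sign tests, as in Dümbgen and Johns (2004).

[1] For long $I$, put $k_I=\lceil n_I/2-\sqrt{2n_I\log n}\rceil$. Let $L_I(g)$ and $U_I(g)$ be the $k_I$-th smallest and the $k_I$-th largest residual $y_i-g(t_i)$ in $I$. Put $\omega_I(g)=U_I(g)-L_I(g)$ for long $I$, and $\omega_I(g)=\infty$ for other $I$.

[2] Let $\mathcal G$ be the set of continuous $g$ with $L_I(g)\le0\le U_I(g)$ for all long $I$.

[3] Given a tolerance $\delta>0$, choose $\check f\in\mathcal G$ that minimizes, to within $\delta$,
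$$\mathcal P(g)=\sum_I\min\{\vartheta_I(g)^2,\ |I|\,\omega_I(g)^2\}.$$

Only $N$ and $\delta$ enter this procedure.

**Theorem 2** *For every $\sigma$ and $f\in B(C)$, on an event of probability at least $1-8n^{-3}$,*

$$\|\check f-f\|^2\le K\Big\{\Phi(\sigma)\log n+C^2\Big(\frac{\log n}n\Big)^{2\min(s,a)}+\delta\Big\}.$$

By (8) below, the middle term is also at most $\Phi(\sigma)$ times a power of $\log n$, up to a constant.

## 3 The Noise Level and WaveShrink

Throughout this section $q=p$. This includes the Hölder–Zygmund and the Hilbert–Sobolev balls.

### 3.1 A Trimmed Power Mean

Put

$$r_*=\frac{2s}{a}=\frac{4s}{2s+1-2/p},\qquad S_\alpha=\Big(\int_\alpha^1\sigma^*(t)^{r_*}\,dt\Big)^{1/r_*}.$$

**Theorem 3** *If $q=p$, then for every $n$, $C$ and $\sigma$,*

$$\Phi(\sigma)\asymp C^2n^{-2\min(s,a)}+\min_{0\le\alpha\le1}\Big\{C^2\alpha^{2a}+C^{\frac2{2s+1}}\Big(\frac{S_\alpha^2}n\Big)^{\frac{2s}{2s+1}}\Big\}.$$

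In words, we may discard the noisiest fraction $\alpha$ of the data at the price $C^2\alpha^{2a}$. The rest then acts like constant noise of size $S_\alpha$. For constant $\sigma$ the formula reduces to the one-dimensional $L_2$ rate of DeVore et al. (2025).

Write $\|\sigma\|_r=(n^{-1}\sum_i\sigma_i^r)^{1/r}$.

**Corollary 2** *Let $q=p$, $C=1$ and $0<r<\infty$. For large $n$, and for either loss,*

$$\sup_{\|\sigma\|_r\le1}R^*(\sigma)\asymp\sup_{\|\sigma\|_r\le1}R(\tilde f;\sigma)\asymp n^{-\gamma},\qquad \gamma=\min\Big(\frac{2s}{2s+1},\ \frac a{a+1/r}\Big).$$

The usual rate therefore holds exactly when $r\ge r_*$. The root mean square is the critical mean only for $p=2$. The plain average, used in the signal-to-noise ratio of Gao (1997), is enough only when $s\le1/2-1/p$.

### 3.2 Global Risk of Orthogonal Shrinkage

Let $H=(h_{i\ell})$ be an orthogonal matrix and let $w=Hy$. Then

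$$w_i\sim N(\theta_i,\eta_i^2),\qquad \theta=H(f(t_\ell))_\ell,\qquad \eta_i^2=\sum_\ell\sigma_\ell^2h_{i\ell}^2 .$$

Call $H'\hat w$ a *shrinkage estimate* if each $\hat w_i$ lies between $0$ and $w_i$. The amount of shrinkage may depend on all the data, on $\sigma$, and even on $f$. This covers the hard, soft, firm and garrote rules, with known or estimated variances.

For $r>1$ put

$$\beta=\min\big(1-\tfrac1r,\tfrac12\big),\qquad \kappa=\min\big(\tfrac1r,\tfrac12\big),\qquad \gamma_0=2\beta\min\Big(\frac s{s+\beta},\ \frac a{a+\kappa}\Big).$$

**Theorem 4** *Let $q=p$ and $C=1$, let $n$ be large, and use the discrete loss.*

*(i) Let $1<r<2$. For every orthogonal $H$ there are $f\in B(1)$ and $\sigma$ with $\|\sigma\|_r\le1$ at which every shrinkage estimate based on $H$ has risk at least $cn^{-\gamma_0}$.*

*(ii) Let $r>1$, and let $H$ be the piecewise polynomial wavelet transform of order $N$ described in Section 5.5. Soft shrinkage with thresholds $\eta_i\sqrt{2\log n}$ has risk at most $K(\log n)^3n^{-\gamma_0}$ for all $f\in B(1)$ and $\|\sigma\|_r\le1$.*

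If $r\ge2$, then $\gamma_0=\gamma$. If $1<r<2$, then $\gamma_0<\gamma$, because $\beta<1/2$ and

$$a+\tfrac12-2\beta(a+1/r)=a(1-2\beta)+\tfrac12(1-2\beta)^2>0 .$$

Finally, $\gamma_0\to0$ as $r\downarrow1$, and the sets $\{\|\sigma\|_r\le1\}$ grow as $r$ decreases. So for $r\le1$, shrinkage in a fixed basis has no uniform polynomial rate at all.

*Remark:* Thresholding is also known to suffer under identically distributed heavy-tailed noise; see Averkamp and Houdré (2005). In Theorem 4 the noise is Gaussian, its variances may be known, and the basis is arbitrary.

### 3.3 Examples

**Example 1:** The two variance functions simulated by Gao (1997) have at most two and three peaks. For both, $\tilde f$ is minimax up to a constant that does not depend on their parameters.

**Example 2:** Let a fraction $\pi\le1/2$ of the $\sigma_i$ equal $A\ge1$, let the others equal 1, and take $C=1$. Theorem 3 gives

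$$\Phi(\sigma)\asymp n^{-\frac{2s}{2s+1}}+\min\Big\{\pi^{2a},\ \big(\pi^{2/r_*}A^2/n\big)^{\frac{2s}{2s+1}}\Big\}.$$

A fraction $n^{-s/(a(2s+1))}$ of the variances can thus be arbitrarily large at no cost in rate.

**Example 3:** Take $s=1$, $p=q=\infty$ and $r=r_*=4/3$. Without knowing $\sigma$, the estimate $\tilde f$ has rate $n^{-2/3}$. Orthogonal shrinkage cannot do better than $n^{-3/8}$, even knowing $\sigma$.

## 4 Conclusions and Discussions

Up to constants, the worst arrangement of a given collection of variances is the sorted one, and its risk can be achieved without estimating the variances. For $q=p$, the relevant noise level is a trimmed power mean whose order depends on the smoothness class. WaveShrink averages the variances arithmetically through $\eta_i^2$, and this explains why it is near-optimal only for $r\ge2$.

We do not claim that $\tilde f$ is optimal at each individual arrangement with many peaks. The estimates $\tilde f$ and $\check f$ are defined by nonconvex optimization problems, and we give no fast algorithm for them.

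## 5 Technical Details

### 5.1 Two Deterministic Lemmas

**Lemma 1** *If $g\in B(C)$, then $\|g\|_\infty\le KC$, and the arrays $(|I|^{1/2}e_I(g))$ and $\vartheta(g)$ belong to $\Theta(KC)$.*

*Proof.* Let $g_l$ be the level-$l$ part of the wavelet series of $g$. The scaling function part is treated like $g_0$.

We have $\|g_l\|_\infty\le KC2^{-l(s-1/p)}$. This bounds $\|g\|_\infty$. It also gives the compactness of $B(C)$, since only finitely many wavelets of each level meet $[0,1]$.

Let $I\in\mathcal D_j$. Taylor's formula for $l\le j$, and the trivial bound for $l>j$, give

$$e_I(g_l)\le K2^{l/2}2^{-N(j-l)_+}\max_k|b_{lk}|,$$

where the maximum is over wavelets whose supports meet $I$. Each support meets at most $K2^{(j-l)_+}$ intervals of $\mathcal D_j$. With $\epsilon=\min(N-s,\,s-1/p)$, it follows that

$$2^{ja}\big\|(|I|^{1/2}e_I(g_l))_{I\in\mathcal D_j}\big\|_p\le K2^{-\epsilon|j-l|}\,2^{la}\|b_l\|_p .$$

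Sum over $l$ and apply Young's inequality in $\ell_q$. The array $\vartheta(g)$ arises from $(|I|^{1/2}e_I(g))$ by a shift of $\nu+1$ levels, apart from boundedly many entries of size at most $\|g\|_\infty$. ∎

The next lemma uses adaptive bisection in the manner of Birman and Solomyak (1967). Kane et al. (2017) control a polynomial through medians on short intervals in a similar way.

**Lemma 2** *Let $g$ be continuous on $[0,1]$. Suppose that $x_I\ge|I|^{1/2}\inf_I|g|$ for all $I$, and that $x_I=\infty$ when $|I|<1/n$. Then both $\|g\|^2$ and $n^{-1}\sum_i g(t_i)^2$ are at most*

$$K\sum_I\min\{\vartheta_I(g)^2,x_I^2\}.$$

*Proof.* Let $\mu_I$ be the maximum of $x_{I'}|I'|^{-1/2}$ over dyadic $I'\subset I$ with $|I'|=2^{-\nu}|I|$. Let $P$ be a best approximating polynomial on $I$.

The Markov brothers' inequality gives $\sup_I|P'|\le2N^2|I|^{-1}\sup_I|P|$. Hence $|P|\ge\frac12\sup_I|P|$ throughout one of these $I'$. So $\frac12\sup_I|P|\le\mu_I+e_I(g)$, and

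$$\sup_I|g|\le2\mu_I+3e_I(g).$$

Starting from $[0,1)$, bisect $I$ whenever $\mu_I<e_I(g)$. A bisected interval has $\mu_I<\infty$, so the process ends with a partition into intervals of length at least $1/n$.

On a final interval $I$ we have $\sup_I|g|\le5\mu_I$. If $I$ has a parent $I^+$, we also have $\sup_I|g|\le5e_{I^+}(g)$; otherwise we use $\sup_I|g|\le\|g\|_\infty$. Taking $I'$ to attain $\mu_I$ gives

$$|I|\sup_Ig^2\le25\cdot2^\nu\min\{x_{I'}^2,\vartheta_{I'}(g)^2\}.$$

Distinct final intervals give distinct $I'$, and each final $I$ contains $n|I|$ design points. Summing proves both bounds. ∎

### 5.2 Proof of Theorem 1

**Step 1: reduction to the noise.** Suppose $|\tilde f-f|\ge d>0$ on $I$. By continuity, $\tilde f-f$ has constant sign there, so the two residual medians on $I$ differ by at least $d$. Therefore

$$|I|^{1/2}\inf_I|\tilde f-f|\le X_I(\tilde f)+X_I(f).$$

Since $\tilde f-f\in B(2C)$, Lemmas 1 and 2 bound either loss by

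$$K\,\Gamma\big(X(\tilde f)+X(f)\big)^2\le4K\,\Gamma(X(f))^2 .$$

The array $X=X(f)$ depends only on the noise. It remains to show that $E\,\Gamma(X)^2\le K\Phi(\sigma)$.

**Step 2: local medians.** For $|I|\ge1/n$, let $\bar\sigma_I$ be the $\lceil n_I/4\rceil$-th largest $\sigma_i$ in $I$, and put $u_I=\bar\sigma_I/\sqrt n$. Let $N_I(x)$ count the $t_i\in I$ with $\sigma_iz_i>x\bar\sigma_I$.

At least three quarters of the points in $I$ have $\sigma_i\le\bar\sigma_I$, and $P(0<z_1<x)\ge\min(x,1)/3$. Hence

$$EN_I(x)\le n_I/2-n_I\min(x,1)/4. \tag{3}$$

The median of the noise can exceed $x\bar\sigma_I$ only if $N_I(x)\ge n_I/2$. For $x\le4$, Hoeffding's inequality bounds this probability by $e^{-n_Ix^2/128}$. For $x>4$, at least $n_I/4$ of the $z_i$ must exceed $x$, which has probability at most $2^{n_I}e^{-n_Ix^2/8}\le e^{-n_Ix^2/16}$. By symmetry,

$$P(X_I>\lambda u_I)\le2e^{-\lambda^2/128}\qquad(\lambda>0). \tag{4}$$

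Write $u_{j(\ell)}$ and $X_{j(\ell)}$ for the $\ell$-th largest entries of level $j\le J$. At least $\ell n2^{-j}/4$ design points have $\sigma_i\ge\sqrt n\,u_{j(\ell)}$. So $u_{j(\ell)}\le\sigma^*(\ell2^{-j-2})/\sqrt n$.

Put $v_{jk}=\infty$ for $j>J$. For $j\le J$, taking the maximum over integers $d$, put

$$v_{jk}=n^{-1/2}\max_{d\ge0,\ 2^dk\le2^j}\sqrt{d+2}\ \sigma^*(2^{d-j-2}k).$$

Choosing $d$ with $2^dk\le\ell<2^{d+1}k$ shows that

$$u_{j(\ell)}\sqrt{\log(e\ell/k)}\le v_{jk}\qquad(\ell\ge k). \tag{5}$$

**Step 3: $E\,\Gamma(X)^2\le K\Gamma(v)^2$.** This step is an order statistics estimate of the kind studied by Gordon et al. (2002). Let $\lambda\ge\lambda_0=\sqrt{640}$, and rank the intervals of level $j\le J$ by decreasing $u_I$.

By (4) and (5), the probabilities of $X_I>\lambda v_{jk}$, summed over the ranks $\ell\ge k$, total at most

$$\sum_{\ell\ge k}2(e\ell/k)^{-\lambda^2/128}\le4ke^{-\lambda^2/128}.$$

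If $X_{j(2k-1)}>\lambda v_{jk}$, then at least $k$ of these independent events occur. So for $2k-1\le2^j$, the ratio $Y_{jk}=X_{j(2k-1)}/v_{jk}$ satisfies

$$P(Y_{jk}>\lambda)\le\frac{(4ke^{-\lambda^2/128})^k}{k!}\le e^{-k\lambda^2/256}.$$

Hence $Z_j=\sum_kY_{jk}^21\{Y_{jk}>\lambda_0\}$ has $EZ_j\le K$.

In computing $\Gamma(X)$ we may sort both $|\theta|$ and $X$ decreasingly within each level. Then

$$\sum_k\min(\theta_{jk}^2,X_{j(k)}^2)\le2\sum_k\min(\theta_{jk}^2,X_{j(2k-1)}^2)\le2\lambda_0^2\sum_k\min(\theta_{jk}^2,v_{jk}^2)+2m_j^2Z_j,$$

where $m_j=\min(C2^{-ja},v_{j1})$. With $m^2=\sum_{j\ge0}m_j^2$, this gives

$$E\,\Gamma(X)^2\le K\Gamma(v)^2+Km^2 .$$

To bound $m$, let $j_0\ge0$ be the least integer with $\sum_{j>j_0}C^24^{-ja}\le m^2/2$. Then $m\le KC2^{-j_0a}$. Consider the array with entry $m_j$ at $(j,1)$ for $j\le j_0$, and zero elsewhere. It lies in $\Theta(KC)$, because $2^{ja}m_j\le KC2^{-(j_0-j)a}$. Therefore $m^2/2\le\sum_{j\le j_0}m_j^2\le K\Gamma(v)^2$.

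**Step 4: removing the logarithm.** We show that

$$\Gamma(v)^2\le K\Phi(\sigma). \tag{6}$$

Fix $\theta\in\Theta(C)$. The levels $j>J$ contribute at most $\Phi(\sigma)$. The other levels contribute at most $\sum_{d\ge0}(d+2)T_d$, where

$$T_d=\sum_{d\le j\le J}\ \sum_{k\le2^{j-d}}\min\big\{\theta_{jk}^2,\ \sigma^*(2^{d-j-2}k)^2/n\big\}.$$

Put $b=\lfloor da/(a+1/p)\rfloor$. Form a new array by copying each $\theta_{jk}$ in this sum to level $j'=j-d+b+2$, at the $2^b$ positions $(k-1)2^b<k'\le k2^b$.

The weighted norm of each level is multiplied by at most $2^{(b-d+2)a+b/p}\le4^a$, so the new array lies in $\Theta(4^aC)$. Also $k'2^{-j'}\le2^{d-j-2}k$, so $\tau_{j'k'}\ge\sigma^*(2^{d-j-2}k)/\sqrt n$. Consequently

$$2^bT_d\le16^a\Phi(\sigma).$$

Since $b$ grows linearly in $d$, the series converges. This proves (6) and part (i).

**Step 5: the lower bound.** Choose a basis wavelet $\psi_{\nu'k_0}$ supported in $(0,1)$, and let $\psi_I$ be its $L_2$-normalized copy on $I$. The $\psi_I$ are distinct members of the basis, and $|\psi_I|\le A|I|^{-1/2}$ for a constant $A$. Let $l$ be the least integer with $2^l\ge2M+1$.

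Let $E_{jk}$ be the union of the cells $[t_i,t_i+1/n)$ with $\sigma_i\ge\sigma^*(k2^{-j})$. It has measure at least $k2^{-j}$ and consists of at most $M$ intervals. So it contains at least $k2^l-2M\ge k$ members of $\mathcal D_{j+l}$.

We can therefore choose, in order of increasing $k$, distinct $I_{jk}\in\mathcal D_{j+l}$ with $I_{jk}\subset E_{jk}$. They satisfy

$$\sum_i\psi_{I_{jk}}(t_i)^2/\sigma_i^2\le A^2/\tau_{jk}^2. \tag{7}$$

For $j>J$ both sides of (7) vanish, since no design point is interior to $I_{jk}$.

Given $\theta\in\Theta(C)$, put $\mu_{jk}=2^{-(l+\nu')a}\min(|\theta_{jk}|,\tau_{jk})$. Let $f=\sum\pm\mu_{jk}\psi_{I_{jk}}$ with independent random signs. Then $f\in B(C)$.

We use Assouad's argument. Given all the other signs, (7) shows that $\pm\mu_{jk}$ is observed in Gaussian noise of standard deviation at least $\mu_{jk}/A$. Its Bayes risk is thus at least $\mu_{jk}^2P(z_1>A)$. By Bessel's inequality, $R^*(\sigma)\ge c\sum\mu_{jk}^2$. Take the supremum over $\theta$ and use $2^l\le6M$. ∎

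### 5.3 Proof of Theorem 2

By Hölder's inequality, $\|\theta_j\|_2\le C2^{-j\min(s,a)}$ on $\Theta(C)$, and equality can be attained at any one level. Hence

$$\sup_{\theta\in\Theta(C)}\sum_{j>j_0}\|\theta_j\|_2^2\asymp C^24^{-j_0\min(s,a)},\qquad\text{and so}\qquad \Phi(\sigma)\ge cC^2n^{-2\min(s,a)}. \tag{8}$$

For long $I$, put $x=(128\log n/n_I)^{1/2}\le1$. By (3) and Hoeffding's inequality, each of the events $U_I(f)<0$ and $U_I(f)>x\bar\sigma_I$ has probability at most $n^{-4}$. The same holds for $-L_I(f)$.

There are fewer than $2n$ long intervals. So with probability at least $1-8n^{-3}$, we have $f\in\mathcal G$ and $|I|\omega_I(f)^2\le512\,u_I^2\log n$ for all long $I$. On this event, Lemma 1, (5), (6) and (8) give

$$\mathcal P(f)\le K\big\{\Phi(\sigma)\log n+C^2(\log n/n)^{2\min(s,a)}\big\}.$$

Now let $g,g'\in\mathcal G$, and suppose $g-g'\ge d>0$ on a long interval $I$. Then $0\le U_I(g)\le U_I(g')-d$ and $L_I(g)\le L_I(g')-d\le-d$. It follows that

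$$\inf_I|g-g'|\le\min\{\omega_I(g),\omega_I(g')\}.$$

Each $\vartheta_I$ is a seminorm, so Lemma 2 yields $\|g-g'\|^2\le K\{\mathcal P(g)+\mathcal P(g')\}$. Apply this to $\check f$ and $f$, using $\mathcal P(\check f)\le\mathcal P(f)+\delta$. ∎

### 5.4 Proofs of Theorem 3 and Corollary 2

By scaling we may take $C=1$.

**Upper bound.** Fix $\alpha\in[0,1]$ and $\theta\in\Theta(1)$. The levels $j>J$ are covered by (8). The pairs with $k2^{-j}\le2\alpha$ contribute at most

$$\sum_{j:\ 2\alpha2^j\ge1}4^{-ja}(2\alpha2^j)^{(1-2/p)_+}\le K\alpha^{2a}.$$

For the other pairs, put $F(t)=\sup_j2^{j(s+1/2)}|\theta_{j,\lceil2^jt\rceil}|$. Since $q=p$, we have $\|F\|_{L_p}\le1$. Compare the term $(j,k)$ with an integral over $((k-\frac12)2^{-j},k2^{-j}]$, which lies in $(\alpha,1]$. These pairs then contribute at most

$$2\int_\alpha^1\sum_j2^j\min\Big\{\frac{F(t)^2}{2^{j(2s+1)}},\frac{\sigma^*(t)^2}n\Big\}dt\ \le\ K\int_\alpha^1F(t)^{\frac2{2s+1}}\Big(\frac{\sigma^*(t)^2}n\Big)^{\frac{2s}{2s+1}}dt .$$

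Because $2/p+4s/r_*=2s+1$, Hölder's inequality bounds this by $K(S_\alpha^2/n)^{2s/(2s+1)}$.

**Lower bound.** The first term of the formula is covered by (8). Let $\alpha$ be the largest $t\in(0,1]$ with $\sigma^*(t)\ge\sqrt n\,t^a$. It exists because $\sigma^*$ is positive and left-continuous. A single coefficient at $(j,1)$, with $2^{-j}\le\alpha<2^{1-j}$, shows that

$$\Phi(\sigma)\ge c\alpha^{2a}.$$

This finishes the proof if $\alpha=1$, so assume $\alpha<1$.

For $t>\alpha$ we have $\sigma^*(t)/\sqrt n\le\alpha^a$. For the integers $m\ge0$ with $2^{-m}>\alpha$, put

$$x_m=\frac{\sigma^*(2^{-m})}{\sqrt n}\le\alpha^a,\qquad Q=\sum_m2^{-m}x_m^{r_*},\qquad T=Q^{\frac{2a}{2s+1}}.$$

Monotonicity of $\sigma^*$ gives $(S_\alpha/\sqrt n)^{r_*}\le\alpha^{2s+1}+Q$. Hence

$$(S_\alpha^2/n)^{2s/(2s+1)}\le\alpha^{2a}+T,$$

and it suffices to prove $T\le K\Phi(\sigma)$.

Put $\pi_m=2^{-m}x_m^{r_*}/Q$, so that $\sum_m\pi_m=1$, and put $D_m=T\pi_m/x_m^2$. Substituting $ar_*=2s$ and $a+1/p=s+1/2$ gives the identity

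$$(2^mD_m)^a\,D_m^{1/p}\,x_m=\pi_m^{1/p}. \tag{9}$$

*Indices with $D_m\ge2$.* Let $2^{b_m}$ be the largest power of two not exceeding $D_m$. Place the value $x_m$ at level $j=m+b_m$, in the positions $2^{b_m-1}<k\le2^{b_m}$.

These positions have $k2^{-j}\in(2^{-m-1},2^{-m}]$. So they are distinct for distinct $m$, and $\tau_{jk}\ge x_m$. By (9) and $q=p$, the resulting array lies in $\Theta(1)$. Therefore

$$\sum_{D_m\ge2}T\pi_m=\sum_{D_m\ge2}D_mx_m^2\le4\Phi(\sigma).$$

*Indices with $D_m<2$.* Here (9) gives $\pi_m^{1/p}\le2^{a+1/p}(2^m\alpha)^a$. So for a small constant $\epsilon$, the indices with $2^m\alpha\le\epsilon$ have total weight $\sum\pi_m\le1/2$. For $p=\infty$ there are no such indices. At most $K$ indices remain, and each has $T\pi_m=D_mx_m^2\le2\alpha^{2a}$.

Altogether $T\le4\Phi(\sigma)+T/2+K\alpha^{2a}$, which proves Theorem 3. ∎

**Proof of Corollary 2.** For the upper bound we use Theorems 1(i) and 3, noting that $2\min(s,a)>\gamma$. If $r\ge r_*$, take $\alpha=0$. If $r<r_*$, then $\sigma^*(t)\le t^{-1/r}$ gives $S_\alpha\le K\alpha^{1/r_*-1/r}$, and we take $\alpha=n^{-1/(2a+2/r)}$.

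For the lower bound, apply Step 5 of Section 5.2 to two monotone vectors.

- Take $\sigma\equiv1$, with $\theta_{jk}=2^{-j(s+1/2)}$ on one level $2^j\asymp n^{1/(2s+1)}$. This gives $cn^{-2s/(2s+1)}$.
- Take $\alpha=2^{-j}\asymp n^{-1/(2a+2/r)}$. Let $\sigma_i=(2\alpha)^{-1/r}$ for $i\le n\alpha$, and $\sigma_i=2^{-1/r}$ otherwise. The single coefficient $\theta_{j1}=\alpha^a$ gives $cn^{-a/(a+1/r)}$.

Each case uses one level with $2^j=o(n)$. There the sampled $\psi_I$ have disjoint supports and mean squares tending to 1, so the argument also applies to the discrete loss. ∎

### 5.5 Proof of Theorem 4

**Part (i).** With probability at least $P(z_1>1)$, the noise $w_i-\theta_i$ has size at least $\eta_i$ and sign opposite to $\theta_i$. On that event every shrinkage estimate has $|\hat w_i-\theta_i|\ge\min(|\theta_i|,\eta_i)$. So it suffices to find $f$ and $\sigma$ for which

$$G=n^{-1}\sum_i\min(\theta_i^2,\eta_i^2)\ge cn^{-\gamma_0}.$$

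We choose them at random, independently of each other.

*The signal.* Fix $j$ with $\Lambda=2^j/n$ small, and fix $D\in\{1,2^j\}$. Let $I$ run over the first $D$ intervals of $\mathcal D_j$. Let $\Omega$ index the $D/\Lambda$ design points in them.

The vectors $g_I=n^{-1/2}(\psi_I(t_\ell))_\ell$ have disjoint supports. They satisfy $\frac12\le\|g_I\|_2^2\le2$ and $\|g_I\|_\infty\le A\sqrt\Lambda$. Let

$$f=b\sum_I\pm\psi_I,\qquad b=2^{-(j+\nu')a}D^{-1/p},$$

with independent random signs. Then $f\in B(1)$.

With $h_i$ the $i$-th row of $H$, put $\pi_i=\sum_I\langle h_i,g_I\rangle^2$. Then $\sum_i\pi_i\ge D/2$. The Paley–Zygmund inequality gives

$$P(\theta_i^2/n\ge b^2\pi_i/4)\ge3/16. \tag{10}$$

*The variances.* Fix $\rho\in(1/r,1)$. Let $\xi_\ell$ be independent and uniform on $(0,1)$, and put $\zeta_\ell=\min\{1,(\Lambda/\xi_\ell)^\rho\}$. Since $\rho r>1$, we have $E\zeta_\ell^r\le K\Lambda$.

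Set $\sigma_\ell=c_1(n/D)^{1/r}\zeta_\ell$ on $\Omega$, and $\sigma_\ell=c_1$ elsewhere. For a small constant $c_1$, Markov's inequality gives $P(\|\sigma\|_r>1)\le1/16$.

We claim that for each $i$,

$$P\Big(\sum_{\ell\in\Omega}\zeta_\ell^2h_{i\ell}^2\ge c\Lambda\pi_i\Big)\ge\frac18. \tag{11}$$

Assume $\pi_i>0$. We split the row into a head and a tail, as in Montgomery-Smith (1990). Let $x_1\ge x_2\ge\cdots$ be the values $|h_{i\ell}|$ for $\ell\in\Omega$, and relabel the $\xi_\ell$ accordingly. Put

$$S=1/\Lambda,\qquad \mu=\max_{k\le S}(k\Lambda)^\rho x_k,\qquad V^2=\sum_{k>S}x_k^2 .$$

The vector $g=\pi_i^{-1/2}\sum_I\langle h_i,g_I\rangle g_I$ is supported in $\Omega$. It has $\|g\|_2\le\sqrt2$ and $\|g\|_\infty\le A\sqrt\Lambda$. Hence

$$\sqrt{\pi_i}=\langle h_i,g\rangle\le A\sqrt\Lambda\sum_{k\le S}x_k+\sqrt2\,V\le\frac{A\mu}{(1-\rho)\sqrt\Lambda}+\sqrt2\,V .$$

So $\Lambda\pi_i\le K\max(\mu^2,\Lambda V^2)$. There are two cases.

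- Suppose $\mu^2\ge\Lambda V^2$, and let $k$ attain $\mu$. With probability at least $1/2$, one of $\xi_1,\dots,\xi_k$ is at most $1/k$. The sum in (11) is then at least $\mu^2$.
- Suppose $\Lambda V^2>\mu^2$, so that $\Lambda V^2>x_S^2$. The sum in (11) is at least $\sum_{k>S}1\{\xi_k\le\Lambda\}x_k^2$. This variable has mean $\Lambda V^2$ and variance at most $\Lambda x_S^2V^2\le(\Lambda V^2)^2$. By the Paley–Zygmund inequality it exceeds half its mean with probability at least $1/8$.

This proves (11). Combining (10) and (11),

$$E\big[G\,1\{\|\sigma\|_r\le1\}\big]\ge cD\min\big\{b^2,\ (n/D)^{2/r}\Lambda/n\big\}.$$

For $D=2^j$ the right side is of order $\min\{4^{-js},(2^j/n)^{2\beta}\}$, and we take $2^j\asymp n^{\beta/(s+\beta)}$. For $D=1$ it is of order $\min\{4^{-ja},2^jn^{-2\beta}\}$, and we take $2^j\asymp n^{\beta/(a+1/2)}$. In both cases $\Lambda\to0$. The larger of the two bounds is $cn^{-\gamma_0}$, and some realization of $(f,\sigma)$ attains it.

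**Part (ii).** We use the basis of Alpert et al. (1993). Let $V_j\subset\mathbb R^n$ consist of the vectors that agree with a polynomial of degree less than $N$ on each $I\in\mathcal D_j$. Then $V_J=\mathbb R^n$. The space $V_{j+1}\ominus V_j$ splits into subspaces of dimension at most $N$, one supported on each $I\in\mathcal D_j$. The rows of $H$ are orthonormal bases of these subspaces and of $V_0$. We count the rows from $V_0$ in level 0.

A row attached to $I$ is orthogonal to polynomials, so $|\theta_i|/\sqrt n\le|I|^{1/2}e_I(f)$. For the rows from $V_0$ we have $|\theta_i|/\sqrt n\le\|f\|_\infty$. By Lemma 1, level $j$ of $\theta/\sqrt n$ has $\ell_p$ norm at most $K2^{-ja}$.

By equivalence of norms for polynomials on a regular grid, a row attached to $I$ has $h_{i\ell}^2\le K/n_I$. Thus $\eta_i^2\le Kn_I^{-1}\sum_{t_\ell\in I}\sigma_\ell^2$. Use Jensen's inequality if $r\ge2$, and $\ell_r\subset\ell_2$ if $r\le2$. Either way, level $j$ of $\eta/\sqrt n$ has $\ell_r$ norm at most $K2^{j\kappa}n^{-\beta}$.

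Let $G_{jk}$ be the $k$-th largest value of $\min(\theta_i^2,\eta_i^2)/n$ in level $j$, where $k\le K2^j$. Put $\lambda=\gamma_0/(2\beta)\in(0,1)$. Bounding the minimum by a weighted geometric mean gives

$$kG_{jk}\le K\big(k^{1-2/p}4^{-ja}\big)^{1-\lambda}\big(k^{1-2/r}4^{j\kappa}\big)^\lambda n^{-\gamma_0}.$$

The product of the two brackets is monotone in $k$. At $k=1$ it is $4^{j(\lambda\kappa-(1-\lambda)a)}\le1$. At $k=2^j$ it is $4^{j(\lambda\beta-(1-\lambda)s)}\le1$. Therefore $G_{jk}\le Kn^{-\gamma_0}/k$, and summing gives

$$G\le K(\log n)^2n^{-\gamma_0}.$$

Finally, we use the oracle inequality of Donoho and Johnstone (1994), applied coordinatewise as in Johnstone and Silverman (1997). It states that soft shrinkage of $w_i\sim N(\theta_i,\eta_i^2)$ at $\eta_i\sqrt{2\log n}$ has risk at most

$$(2\log n+1)\{\eta_i^2/n+\min(\theta_i^2,\eta_i^2)\}.$$

Average over $i$, and note that $n^{-2}\sum_i\eta_i^2=n^{-2}\sum_\ell\sigma_\ell^2\le n^{-2\beta}\le n^{-\gamma_0}$. ∎

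## References

Alpert, B., Beylkin, G., Coifman, R., and Rokhlin, V. (1993). Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM Journal on Scientific Computing*, 14:159–184.

Antoniadis, A., Pensky, M., and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM: Probability and Statistics*, 18:1–41.

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *The Annals of Statistics*, 33:2164–2193.

Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355.

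Brown, L. D., Cai, T. T., and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *The Annals of Statistics*, 36:2055–2084.

Cavalier, L. and Reiß, M. (2013). Model selection in sparse heterogeneous framework. arXiv:1312.5839.

Chesneau, C. (2007). A maxiset approach of a Gaussian noise model. *TEST*, 16:523–546.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *Proceedings of STOC 2024*.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *The Annals of Statistics*, 29:1–65.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G., and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, 57:301–369.

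Dümbgen, L. and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13:519–533.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statistica Sinica*, 6:925–942.

Gao, H.-Y. (1997). Wavelet shrinkage estimates for heteroscedastic regression models. Technical report, MathSoft, Inc.

Gordon, Y., Litvak, A., Schütt, C., and Werner, E. (2002). Orlicz norms of sequences of random variables. *The Annals of Probability*, 30:1833–1853.

Grasmair, M., Li, H., and Munk, A. (2018). Variational multiscale nonparametric regression: smooth functions. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54:1058–1097.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *Journal of the Royal Statistical Society, Series B*, 59:319–351.

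Kane, D., Karmalkar, S., and Price, E. (2017). Robust polynomial regression up to the information theoretic limit. In *Proceedings of FOCS 2017*.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, 23(6):1–11.

Xia, D. (2019). Non-asymptotic bounds for percentiles of independent non-identical random variables. *Statistics and Probability Letters*, 152:111–120.
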